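# On Source Conditions and the Gaussian Limit of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which classes of targets learning from random examples is equivalent, in the sense of Le Cam, to an inverse problem with Gaussian white noise. For binary classification and density estimation we prove equivalence whenever the class satisfies a source condition of order $r>\frac12$ for some bounded kernel and its probabilities stay away from zero. The bound is independent of the kernel and the input measure. Conversely, if a solid class in a trigonometric or wavelet basis admits only orders bounded away from $\frac12$ from below, the Le Cam distance has upper limit one. Thus, apart from a boundary case, the Gaussian approximation holds on such classes exactly when a kernel makes them regular. Metric entropy does not decide the question: equivalence fails on a class with polynomial covering numbers.

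## 1. Introduction

Yao, Rosasco, and Caponnetto (2007) studied early stopped gradient descent in a reproducing kernel Hilbert space (RKHS) under the source condition $f\in L_K^r(B_R)$. They interpreted the algorithm as a Landweber iteration for a randomly discretized inverse problem, and noted two limits of this interpretation. The sample operator does not commute with the population operator, and for $r<\frac12$ the target may lie outside the RKHS. In classification there is a third: a label is a single bit rather than a value with additive noise.

We ask when these differences matter, for any algorithm and any bounded loss. The appropriate measure is the Le Cam distance between the *sample experiment* and the *Gaussian experiment*, in which the target is observed in white noise. When this distance is small, either kind of data can be converted into the other without knowing the target.

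On classical smoothness scales, four properties set in at the same threshold:

- the two experiments are asymptotically equivalent;
- the entropy integral of the class converges;
- the target can be learned faster than $m^{-1/4}$ from $m$ examples;
- the class is compact in an RKHS with a bounded kernel.

These scales cannot show which of the last three is responsible for the first. Our results single out the kernel. A source condition with $r>\frac12$ is sufficient on every input space, with no assumption on eigenvalues or eigenfunctions. For solid classes it is also necessary, up to the boundary case, however small their entropy may be.

Section 2 states the results, and Section 3 relates them to earlier work. Section 4 gives two decompositions, which Section 5 uses for the upper bounds. Section 6 proves the lower bounds. Section 7 lists what remains open.

## 2. Main Results

### 2.1. *Definitions and Notations*

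Let $X$ be a Polish space with a probability measure $\rho$, which we may assume to have full support. We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $\mathscr L^2_\rho$, $B_R$ for its ball of radius $R$, and $\|\cdot\|_4$ for the norm of $\mathscr L^4_\rho$.

A *kernel* is a bounded, continuous, symmetric, positive semidefinite function $K$ on $X\times X$. Rescaling $K$ will only change $R$, so we assume $K(x,x)\le1$. Let $\mathscr H_K$ be its RKHS, and put $K_x=K(x,\cdot)$. The operator $L_Kf=\int K_xf(x)\,d\rho$ has positive eigenvalues $\mu_j$ and orthonormal eigenfunctions $\varphi_j$, with
$$\sum_j\mu_j\le1,\qquad \|f\|_K^2=\sum_j\mu_j^{-1}\langle f,\varphi_j\rangle_\rho^2\quad(f\in\mathscr H_K).$$
A class $\Theta$ satisfies a *source condition of order* $r$ if $\Theta\subseteq L_K^r(B_R)$. For $r\ge\frac12$ this implies $\|f\|_K\le R$ on $\Theta$. Define the *kernel index*
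$$r^*(\Theta)=\sup\{r\ge0:\ \Theta\subseteq L_K^r(B_R)\text{ for some kernel }K\text{ and some }R\}.$$

For experiments $\mathcal E=(P_f)_{f\in\Theta}$ and $\mathcal F=(Q_f)_{f\in\Theta}$, the *deficiency* and the *Le Cam distance* are
$$\delta(\mathcal E,\mathcal F)=\inf_{\mathsf T}\sup_{f\in\Theta}\|\mathsf TP_f-Q_f\|_{TV},\qquad \Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\}.$$
Here $\mathsf T$ ranges over Markov kernels, which we call *randomizations*, and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. Thus $\Delta\le1$. For any loss with values in $[0,1]$, each procedure in one experiment has a counterpart in the other whose risk differs by at most $\Delta$ at every $f$.

### 2.2. *The Sample Experiment and the Gaussian Experiment*

The sample experiment $\mathcal E_m$ consists of $m$ independent examples from one of two models. Each model has a link function $\Phi$ and a base point $f_0$.

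- **Classification.** Here $x\sim\rho$, $y\in\{-1,1\}$ and $\mathbb E[y|x]=f(x)$. We put $\Phi=\arcsin$ and $f_0=0$.
- **Density estimation.** Here $x$ has density $f$ with respect to $\rho$. We put $\Phi(s)=2\sqrt s$ and $f_0=1$. For uniform notation we set $y=1$.

**Range Assumption.** Throughout, there is $\eta\in(0,1)$ such that every $f\in\Theta$ satisfies $|f|\le1-\eta$ in classification, or $\eta\le f\le1/\eta$ in density estimation.

In the Gaussian experiment $\mathcal G_m$ one observes
$$Y(v)=\langle\Phi(f),v\rangle_\rho+m^{-1/2}W(v),\qquad v\in\mathscr L^2_\rho,$$
where $W$ is Gaussian white noise on $\mathscr L^2_\rho$. Just as $\mathcal E_{n+n'}=\mathcal E_n\otimes\mathcal E_{n'}$, the experiment $\mathcal G_{n+n'}$ is exactly equivalent to $\mathcal G_n\otimes\mathcal G_{n'}$. The measure $\rho$ is fixed, and randomizations may depend on it.

For the converse, let $X=[0,1]^D$ with Lebesgue measure. Let $(e_j)_{j\ge1}$ be the nonconstant members of the real trigonometric basis, ordered by frequency, or of a periodized basis of compactly supported Lipschitz wavelets, ordered by level. We identify $f=f_0+\sum_j\theta_je_j$ with its coefficients $\theta$. A class $\Theta$ of such functions is *solid* if:

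1. $\theta\in\Theta$ and $|\theta'_j|\le|\theta_j|$ for all $j$ imply $\theta'\in\Theta$;
2. $\sup_{\theta\in\Theta}\sup_jj^\nu|\theta_j|<\infty$ for some $\nu>0$.

Convexity is not required. Ellipsoids, hyperrectangles, Besov bodies, weighted $\ell_p$ balls for any $p>0$, and their sparse subsets all have property 1.

### 2.3. *Equivalence and Its Converse*

**Main Theorem.** *In both models the following hold.*

(1) *If $\Theta\subseteq L_K^r(B_R)$ with $r>\frac12$, then for all $m\ge3$,*
$$\Delta(\mathcal E_m,\mathcal G_m)\le C\,m^{-\alpha}\log^5m,\qquad \alpha=\frac{r-1/2}{2r+1},$$
*where $C$ depends only on $r$, $R$ and $\eta$. In particular, $r^*(\Theta)>\frac12$ implies $\Delta(\mathcal E_m,\mathcal G_m)\to0$.*

(2) *If $\Theta$ is solid and $r^*(\Theta)<\frac12$, then*
$$\limsup_{m\to\infty}\Delta(\mathcal E_m,\mathcal G_m)=1.$$

Part (1) is proved at the end of this section. Part (2) and the next two theorems are proved in Section 6.

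**Theorem 2.1.** *Let $(e_j)$ be trigonometric and $s,c>0$. Suppose that $\Theta$ contains $f_0+cj^{-s}e_j$ for every $j$, and that $\sum_jj^{2s}\langle f,e_j\rangle_\rho^2$ is bounded on $\Theta$. Then*
$$\Delta(\mathcal E_m,\mathcal G_m)\to0\quad\text{if }s>\tfrac12,\qquad \Delta(\mathcal E_m,\mathcal G_m)\to1\quad\text{if }s<\tfrac12.$$
*The second conclusion uses only the first hypothesis.*

**Remark 2.2.** The smallest class in Theorem 2.1 is a single convergent sequence. Its covering numbers in the supremum norm are $O(\varepsilon^{-1/s})$. It is therefore a Donsker class and can be learned at the rate $\sqrt{\log m/m}$. Yet it has the same threshold as the whole Sobolev ball containing it. Restricting the target to a single wave, and hence to a ridge function, does not lower the threshold.

**Theorem 2.3.** *Fix $r>\frac12$, $R$ and $\eta$. There is $c>0$ such that, for every large $m$, some classification problem with $\Theta\subseteq L_K^r(B_R)$ has $\Delta(\mathcal E_m,\mathcal G_m)\ge cm^{-\alpha}$.*

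**Remark 2.4.** So $\alpha$ is the best kernel-independent exponent. It is also the exponent with which early stopping converges in $\mathscr H_K$ (Bauer, Pereverzev, and Rosasco, 2007).

We now state the two estimates behind part (1). Until the end of Section 5, assume $\Theta\subseteq L_K^r(B_R)$ with $r>\frac12$. The constants $C,c$ depend only on $r,R,\eta$, and we may take $m$ larger than such a constant. An event is *negligible* if its probability is at most $Ce^{-c\log^2m}$.

Fix a finite set $\Theta_0\subseteq\Theta$ and put $k_0=\lceil\log_2m\rceil$. Let $H_0\subseteq\mathscr H_K$ be the finite-dimensional span of $\Theta_0$ and the $\varphi_j$ with $\mu_j>2^{-k_0}$. Call a probability measure $\omega$ on the unit ball of $\mathscr H_K$ *admissible* if
$$\int\langle g,u\rangle_K^2\,d\omega(u)\le\|g\|_\rho^2\qquad\text{for all }g\in H_0,$$
and write $\|h\|_\omega^4=\int\langle h,u\rangle_K^4\,d\omega(u)$. The law of $K_x$ under $\rho$ is admissible, and for it $\|h\|_\omega=\|h\|_4$.

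**Theorem 2.5** (Coupling Error). *For each $f_1\in\Theta_0$ there is an admissible $\omega$ with the following property. For all $f_2\in\Theta_0$ and $n\le m$, there are randomizations from $\mathcal E_n$ to $\mathcal G_n$ and back whose squared total variation error at each $f\in\Theta_0$ is at most*
$$C\log^3m\,\Big\{\|f-f_2\|_K^2+m\big(\|f-f_1\|_4^4+\|f-f_2\|_4^4+\|f-f_2\|_\omega^4\big)\Big\}.$$

**Theorem 2.6** (Localization Error). *Draw $f$ from any prior on $\Theta_0$, observe $\mathcal E_n$ or $\mathcal G_n$ with $n\ge m/5$, and draw $f'$ from the posterior. For each fixed admissible $\omega$, outside a negligible event,*
$$\|f-f'\|_K^2+m\|f-f'\|_\omega^4\le Cm^{-2\alpha}\log^7m.$$

Two centers appear because $\omega$ depends on $f_1$, whereas Theorem 2.6 needs $\omega$ to be fixed in advance.

We use two standard facts about dominated experiments on Polish spaces (Le Cam, 1986; Torgersen, 1991).

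- **(F1)** The deficiency equals the supremum, over finitely supported priors $\pi$, of $\inf_{\mathsf T}\sum_f\pi(f)\|\mathsf TP_f-Q_f\|_{TV}$.
- **(F2)** Two finite families of mutually absolutely continuous measures are exact randomizations of each other if their vectors of likelihood ratios against one parameter have the same law under that parameter.

**Proof of the Main Theorem (1).** By (F1), it suffices to bound the average error under a prior with finite support $\Theta_0$. Write $m=n+n'$ with $|n-n'|\le1$, and let $\mathcal F$ be either $\mathcal E_{n'}$ or $\mathcal G_{n'}$. We compare $\mathcal F\otimes\mathcal E_n$ with $\mathcal F\otimes\mathcal G_n$.

Split $\mathcal F$ into two halves with data $Z_1,Z_2$. Draw $f_1$ from the conditional law of $f$ given $Z_1$, and then $f_2$ from its conditional law given $(f_1,Z_2)$. Keep $Z_1,Z_2$, and apply the randomization of Theorem 2.5 to the other factor.

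Theorem 2.6 controls $f-f_1$. Conditionally on $f_1$, the measure $\omega$ is fixed, $f$ has some prior on $\Theta_0$, and the law of $Z_2$ given $f$ is unchanged. So Theorem 2.6 also controls $f-f_2$. The average error in either direction is therefore at most $Cm^{-\alpha}\log^5m$. Apply this to both steps of the chain
$$\mathcal E_{n'}\otimes\mathcal E_n\ \longleftrightarrow\ \mathcal E_{n'}\otimes\mathcal G_n\ \longleftrightarrow\ \mathcal G_{n'}\otimes\mathcal G_n,$$
exchanging $n$ and $n'$ in the second. ∎

## 3. Discussions on Related Work

### 3.1. *Learning versus Inverse Problems*

De Vito, Rosasco, Caponnetto, De Giovannini, and Odone (2005) formulated learning as an inverse problem. Yao, Rosasco, and Caponnetto (2007) and Bauer, Pereverzev, and Rosasco (2007) used this view to transfer particular regularization methods, each with an analysis of its sample error. The Main Theorem transfers all procedures with bounded loss at once. It also shows that the dividing line $r=\frac12$ in that literature belongs to the statistical problem itself.

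### 3.2. *Perspectives on Asymptotic Equivalence*

Gaussian approximation of product experiments was studied by Le Cam (1985). Nonparametric equivalence on an interval is due to Brown and Low (1996) for Gaussian regression, to Nussbaum (1996) for densities, and to Grama and Nussbaum (1998) for generalized linear models, including binary responses. Brown and Zhang (1998) proved failure at smoothness $\frac12$.

Ray and Schmidt-Hieber (2018) found the exact order of the distance for univariate Hölder densities of smoothness $\beta\in(\frac12,1]$. It is $m^{-\alpha}$ with $r=\beta$. Their construction relies on the Haar basis.

For Gaussian errors and random design, the closest results are those of Reiß (2008) on the cube and Meister (2011) on functional linear regression; see also Kroll (2025) and Jirak, Meister, and Rohde (2026). These use a particular geometry or conditions on the spectrum. Part (1) treats non-Gaussian observations and uses neither. Part (2) separates classes that smoothness scales do not distinguish.

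### 3.3. *Perspectives on Boosting*

Boosting works with convex hulls of weak learners where kernel methods work with balls. Theorem 2.1 applies to the convex hull of the functions $f_0\pm cj^{-s}e_j$, a periodic version of the classes of Barron (1993). He used the same waves to show that linear approximation of his classes suffers from the dimension while nonlinear approximation does not. Donoho, Liu, and MacGibbon (1990) studied the corresponding gap between linear and nonlinear estimation on solid sets. Our results show that asymptotic equivalence follows the linear side of this gap, although arbitrary randomizations are allowed.

### 3.4. *Origins of the Techniques*

Embedding each summand in a martingale, and comparing the square roots of the empirical and mean brackets, is the method of Eldan, Mikulincer, and Zhai (2020). Ruan (2026) gives a related coordinatewise coupling. Here the comparison must hold under every parameter simultaneously, and changing the parameter biases the brackets. The norm $\|\cdot\|_\omega$ and the second center control this bias.

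Localization by sample splitting follows Nussbaum (1996), and localization in $\mathscr L^4$ appears in Ray and Schmidt-Hieber (2018). Our proof of Theorem 2.3, like their lower bound, compares Bayes risks to second order. The counting argument of Section 6.1 is related to communication lower bounds for sparse Gaussian means (Braverman, Garg, Ma, Nguyen, and Woodruff, 2016).

## 4. Some Decompositions

In Sections 4 and 5.1, unmarked norms and inner products on $H_0$ are those of $\mathscr H_K$.

### 4.1. *Differences of Square Roots*

For a positive semidefinite operator $A$, let $q_\lambda(A)=\lambda(A+\lambda)^{-1}$ be the Tikhonov residue. Put $w(\lambda)=\min(\lambda^{-1},\lambda^{-3/2})$, so that $\int_{1/m}^\infty w=\log m+2$. Let $\gamma$ be the probability measure on $[1/m,\infty)$ with density proportional to $w$.

**Lemma 4.1.** *Let $v\in H_0$ be a random vector with $\|v\|\le1$, and let $A=\mathbb E\,v\otimes v$. Let $\mathbb P'=(1+\ell)\mathbb P$ be a probability measure with $1+\ell\ge a>0$. Let $\hat A$ be the average of $n\le m$ independent copies of $v\otimes v$ drawn under $\mathbb P'$. Then, for $h\in H_0$,*
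$$n\,\mathbb E'\|(\hat A^{1/2}-A^{1/2})h\|^2\le C_a\log^2m\Big\{\|h\|^2+m\,\mathbb E\ell^4+m\int\mathbb E\langle h,q_\lambda(A)v\rangle^4d\gamma(\lambda)\Big\}.$$

**Proof.** For positive semidefinite $S,T$,
$$S^{1/2}-T^{1/2}=\frac1\pi\int_0^\infty\big(q_\lambda(T)-q_\lambda(S)\big)\frac{d\lambda}{\sqrt\lambda}.$$
The difference $q_\lambda(T)-q_\lambda(S)$ has norm at most one and equals $(S+\lambda)^{-1}(S-T)q_\lambda(T)$. Hence
$$\|(S^{1/2}-T^{1/2})h\|\le\frac{\|h\|}{\sqrt m}+\int_{1/m}^\infty\lambda^{-1/2}\|(S+\lambda)^{-1}(S-T)q_\lambda(T)h\|\,d\lambda.\tag{1}$$

Let $B=\mathbb E'v\otimes v$, and first take $(S,T)=(\hat A,B)$. For $g=q_\lambda(B)h$, independence gives
$$\mathbb E'\|(\hat A-B)g\|^2\le\frac{\langle g,Bg\rangle}{n}\le\frac{\min(\lambda,1)\|h\|^2}{n}.$$
The integrand in (1) thus has root mean square at most $w(\lambda)\|h\|/\sqrt n$. By Minkowski's inequality,
$$n\,\mathbb E'\|(\hat A^{1/2}-B^{1/2})h\|^2\le C\|h\|^2\log^2m.$$

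Next take $(S,T)=(B,A)$. We have $(B-A)g=\mathbb E[\ell\langle g,v\rangle v]$ and $aA\preceq B\preceq I$. For every unit vector $u$,
$$\mathbb E\langle(B+\lambda)^{-1}u,v\rangle^2\le a^{-1}\min(\lambda^{-1},\lambda^{-2}).$$
By the Cauchy–Schwarz inequality, the integrand in (1) is at most
$$a^{-1/2}w(\lambda)\big(\mathbb E\,\ell^2\langle h,q_\lambda(A)v\rangle^2\big)^{1/2}.$$
Square (1), apply Jensen's inequality for $\gamma$, and use $2xy\le x^2+y^2$. Combining the two cases proves the lemma. ∎

### 4.2. *Martingale Decomposition of One Example*

**Lemma 4.2.** *Let $\xi\in H_0$ be centered with $\|\xi\|\le\beta$. On some filtered space there are a scalar Brownian motion $b$, a stopping time $\tau$, and a progressively measurable process $v_t\in H_0$ with $\|v_t\|=\mathbf 1_{t<\tau}$, such that $\xi_t=\int_0^tv_s\,db_s$ is bounded by $\beta$ and $\xi_\infty$ has the law of $\xi$. Moreover,*
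$$\int_t^\infty\mathbb P(\tau>s)\,ds\le\beta^2e^{-t/\beta^2}.$$

**Proof.** Realize $\xi$ as a measurable function of $B_1$, where $B$ is a scalar Brownian motion. By Itô's representation, its conditional expectations have the form $\int_0^su\,dB$. This equals $\int_0^s(u/\|u\|)\,dN$, where $N=\int\|u\|\,dB$ and $u/\|u\|$ is a fixed unit vector when $u=0$.

The Dambis–Dubins–Schwarz time change turns $N$ into a Brownian motion $b$ stopped at $\tau=\int_0^1\|u\|^2ds$. It turns the stochastic integral into $\int v\,db$ (Revuz and Yor, 1999, Section V.1).

Put $G(t)=\mathbb E(\tau-t)_+=\int_t^\infty\mathbb P(\tau>s)ds$. Then
$$G(t)=\mathbb E\big[\|\xi_\infty\|^2-\|\xi_t\|^2\big]\le\beta^2\,\mathbb P(\tau>t)=-\beta^2G'(t)$$
for almost every $t$, and $G(0)\le\beta^2$. The tail bound follows. ∎

## 5. Bounds for Coupling Error and Localization Error

### 5.1. *An Upper Bound for Coupling Error*

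**Proof of Theorem 2.5.** *Step 1: the likelihood is linear.* For one example drawn under $f_1$, let $\xi$ be the projection onto $H_0$ of
$$\frac{yK_x}{1+yf_1(x)}\quad\text{(classification)},\qquad \frac{K_x}{f_1(x)}-\int K_{x'}\,d\rho(x')\quad\text{(density)}.$$
Then $\xi$ is centered and $\|\xi\|\le\beta:=2/\eta$. The likelihood ratio of $f\in\Theta_0$ against $f_1$ is $1+\langle f-f_1,\xi\rangle$. It lies in $[a,1/a]$, where $a=\eta^2/2$.

The covariance $\Sigma$ of $\xi$ satisfies $\langle g,\Sigma g\rangle\le\eta^{-1}\|g\|_\rho^2$ on $H_0$. On the span of $\Theta_0-\Theta_0$, a direct calculation gives
$$\langle g,\Sigma g\rangle=\|\Phi'(f_1)g\|_\rho^2.\tag{2}$$

Apply Lemma 4.2 and put $A_t=\mathbb E\,v_t\otimes v_t$, so that $\int_0^\infty A_t\,dt=\Sigma$. Let $t_0=\beta^2\log m$. Define $\omega$ as the law of $q_\lambda(A_t)v_t$, where $t$ is uniform on $[0,t_0]$ and $\lambda\sim\gamma$, both drawn independently. Since $q_\lambda(A_t)A_tq_\lambda(A_t)\preceq A_t$,
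$$\int\langle g,u\rangle^2d\omega(u)\le t_0^{-1}\langle g,\Sigma g\rangle\le\|g\|_\rho^2\qquad(g\in H_0).$$
So $\omega$ is admissible. It does not depend on $f_2$.

*Step 2: a copy of the sample experiment.* Take $n$ independent copies $(b^i,v^i,\xi^i)$ of the embedding and an independent standard Brownian motion $b'$ in $H_0$. Call their joint law $\mathbb P$, and put $\mathbf b=(b^1,\dots,b^n,b')$. Define
$$\ell^{f,i}_t=\langle f-f_1,\xi_t^i\rangle,\qquad \mathbb P_f=\prod_{i=1}^n(1+\ell_\infty^{f,i})\cdot\mathbb P.$$
The family $(\mathbb P_f)$ has the likelihood ratios of $\mathcal E_n$, and the $n$ copies remain independent under each $\mathbb P_f$. By Girsanov's theorem, $\mathbf b$ has under $\mathbb P_f$ the drift
$$\zeta_t^f=\Big(\frac{\langle f-f_1,v_t^i\rangle}{1+\ell_t^{f,i}}\Big)_{i\le n}\oplus0.$$

*Step 3: a Gaussian experiment on the same space.* Define
$$V_tg=(\langle g,v_t^i\rangle)_{i\le n}\oplus0,\qquad \hat A_t=\frac1n\sum_iv_t^i\otimes v_t^i.$$
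The polar decomposition gives $V_t=\sqrt n\,U_t\hat A_t^{1/2}$. Setting $U_tg=0\oplus g$ on $\ker\hat A_t$ makes $U_t$ a progressively measurable isometry from $H_0$ into $\mathbb R^n\oplus H_0$. By Lévy's theorem,
$$\widetilde W=\int U_t^*(d\mathbf b_t-\zeta_t^{f_2}dt)$$
is a standard Brownian motion in $H_0$ under $\mathbb P_{f_2}$. With $h=f-f_2$, put
$$\mathbb Q_f=\exp\Big(\sqrt n\int_0^\infty\langle A_t^{1/2}h,d\widetilde W_t\rangle-\frac n2\langle h,\Sigma h\rangle\Big)\cdot\mathbb P_{f_2}.$$

The operators $A_t$ are deterministic. So by (2), the family $(\mathbb Q_f)$ has the likelihood ratios of $\mathcal G_n$ with $\Phi(f)$ replaced by $\Phi(f_1)+\Phi'(f_1)(f-f_1)$. Since $\Phi''$ is bounded on the relevant range, this replacement costs at most $C\sqrt m\|f-f_1\|_4^2$ in total variation. By (F2) and Pinsker's inequality, it remains to bound
$$\mathrm{KL}(\mathbb P_f\|\mathbb Q_f)=\frac12\,\mathbb E_f\int_0^\infty\big\|\zeta_t^f-\zeta_t^{f_2}-\sqrt n\,U_tA_t^{1/2}h\big\|^2dt.\tag{3}$$

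*Step 4: the drifts are close.* The vector in (3) equals
$$[\zeta_t^f-V_t(f-f_1)]-[\zeta_t^{f_2}-V_t(f_2-f_1)]+\sqrt n\,U_t(\hat A_t^{1/2}-A_t^{1/2})h.$$
For $g\in\{f,f_2\}$, the $i$th coordinate of $\zeta_t^g-V_t(g-f_1)$ has absolute value at most $a^{-1}|\ell_t^{g,i}\langle g-f_1,v_t^i\rangle|$. Each single copy has density at most $1/a$ under $\mathbb P_f$. Itô's formula gives
$$\mathbb E\int_0^\infty(\ell_t^{g,i})^2\langle g-f_1,v_t^i\rangle^2dt=\tfrac16\,\mathbb E(\ell_\infty^{g,i})^4\le C\|g-f_1\|_4^4.$$
Hence the two bracketed terms contribute at most $Cm(\|f-f_1\|_4^4+\|f-f_2\|_4^4)$.

For the last term and $t\le t_0$, apply Lemma 4.1 with $v=v_t^1$ and $\ell=\ell_t^{f,1}$. Since $\mathbb E(\ell_t^{f,1})^4\le C\|f-f_1\|_4^4$, the integral over $[0,t_0]$ is at most
$$C\log^3m\,\{\|h\|^2+m\|f-f_1\|_4^4+m\|h\|_\omega^4\}.$$
For $t>t_0$,
$$n\,\mathbb E_f\|(\hat A_t^{1/2}-A_t^{1/2})h\|^2\le2n(1+a^{-1})\langle h,A_th\rangle\le Cm\|h\|^2\,\mathbb P(\tau>t).$$
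By Lemma 4.2, this integrates to at most $C\|h\|^2$. ∎

### 5.2. *An Upper Bound for Localization Error*

Let $f\in\Theta_0$ be random. We say that data $Z$ have *accuracy* $\varepsilon$ if, for each $v\in\mathscr L_\rho^2$, some randomized statistic of $Z$ lies within $\varepsilon\|v\|_\rho$ of $\langle f,v\rangle_\rho$ outside a negligible event. The event may depend on $v$, but its probability bound may not.

**Lemma 5.1.** *Suppose that $Z$ has accuracy $\varepsilon\in[m^{-1/2},1]$. Let $f'$ be a posterior draw, let $h=f-f'$, and let $\omega$ be admissible. Outside a negligible event,*
$$\|h\|_K^2\le C\varepsilon^{4\alpha},\qquad \|h\|_\omega^4\le C\varepsilon^{2+4\alpha}\log^3m.$$

**Proof.** The pairs $(f,Z)$ and $(f',Z)$ have the same law. So for each fixed $v$, outside a negligible event,
$$|\langle h,v\rangle_\rho|\le2\varepsilon\|v\|_\rho.\tag{4}$$
Also $h\in L_K^r(B_{2R})$. Put $\lambda=\varepsilon^{2/(2r+1)}$. At most $1/\lambda\le m$ eigenvalues exceed $\lambda$. Applying (4) to their eigenfunctions gives
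$$\|h\|_K^2\le4\varepsilon^2\lambda^{-2}+4R^2\lambda^{2r-1}\le C\varepsilon^{4\alpha}.$$

Write $h=h_1+\dots+h_{k_0}+h_*$. Here $h_k$ is the component with eigenvalues in $(2^{-k},2^{1-k}]$, and $h_*$ is the rest. All these components lie in $H_0$. Admissibility gives
$$\|h_*\|_\omega^4\le\|h_*\|_K^2\|h_*\|_\rho^2\le4R^2m^{-1}\|h_*\|_K^2.$$

For $\|u\|_K\le1$, we can write $\langle h_k,u\rangle_K=\langle h,v\rangle_\rho$, where $v$ depends only on $u$ and $k$, and $\|v\|_\rho^2\le2^k$. By (4), the inequality
$$\langle h_k,u\rangle_K^2\le4\varepsilon^22^k$$
fails with negligible probability for each $u$. By Fubini's theorem and Markov's inequality, outside a negligible event it holds for all $k\le k_0$ and all $u$ off a set of $\omega$-measure at most $1/m$. Consequently,
$$\|h_k\|_\omega^4\le4\varepsilon^22^k\|h_k\|_\rho^2+m^{-1}\|h_k\|_K^4\le C\varepsilon^2\|h_k\|_K^2.$$
Summing the $k_0+1$ components yields $\|h\|_\omega^4\le C(k_0+1)^3\varepsilon^2\|h\|_K^2$. ∎

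**Proof of Theorem 2.6.** By Lemma 5.1 and $4\alpha<2$, it suffices to show that both experiments have accuracy $Cm^{-1/2}\log m$ under every prior.

In $\mathcal E_n$, the variable $yv(x)$ has mean $\langle f,v\rangle_\rho$ and variance at most $C\|v\|_\rho^2$. The median of $\lceil\log^2m\rceil$ group means has the required accuracy, by the inequalities of Chebyshev and Hoeffding.

For $\mathcal G_n$, choose $J$ with $(1+2\alpha)^J>5/2$, and split the experiment into $J+1$ equal independent pieces. The first piece gives a rough estimate, which each further piece improves.

At most $m^{2/5}$ eigenvalues exceed $m^{-2/5}$, and the remaining component of any $f\in\Theta_0$ has $\mathscr L^2_\rho$ norm at most $Rm^{-1/5}$. So $\Theta_0$ contains a $Cm^{-1/5}$-net whose cardinality has logarithm at most $Cm^{2/5}\log m$. Outside a negligible event,
$$|W(\Phi(g)-\Phi(g'))|\le m^{3/10}\|\Phi(g)-\Phi(g')\|_\rho$$
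for all $g,g'$ in the net. Let $\hat g$ maximize $2Y(\Phi(g))-\|\Phi(g)\|_\rho^2$ over the net. Comparing $\hat g$ with the net point nearest to $f$ gives $\|\Phi(\hat g)-\Phi(f)\|_\rho\le Cm^{-1/5}$. Since $\Phi'\ge c$, the first piece has accuracy $Cm^{-1/5}$.

Suppose the pieces used so far have accuracy $\varepsilon$, and let $f'$ be a posterior draw from them. With the next piece $Y$, estimate $\langle f,v\rangle_\rho$ by
$$\langle f',v\rangle_\rho+Y\big(v/\Phi'(f')\big)-\big\langle\Phi(f'),v/\Phi'(f')\big\rangle_\rho.$$
By Taylor's formula and the Gaussian tail bound, the error is at most $C(\|f-f'\|_4^2+m^{-1/2}\log m)\|v\|_\rho$ outside a negligible event. Lemma 5.1 shows that the new accuracy is
$$C\big(\varepsilon^{1+2\alpha}\log^{3/2}m+m^{-1/2}\log m\big).$$
After $J$ steps this is at most $Cm^{-1/2}\log m$. ∎

## 6. Lower Bounds

### 6.1. *An Obstruction to Equivalence*

A sample yields a short list of candidates that probably contains the target. The list comes from a small catalogue, because the sample has a short description. If the candidates point in sufficiently many directions, white noise cannot select a successful list from that catalogue.

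**Proposition 6.1.** *Fix $M\ge4$. Along a sequence of sample sizes $m$, let $\pi$ be finitely supported laws of a function $h$ with $f_0+h\in\Theta$. Suppose there are $d,p,N$, depending on $m$, such that:*

1. *$M\le\sqrt m\|h\|_\rho\le2M$, and $m\,\mathbb E_\pi\|h\|_4^4\to0$;*
2. *$m\,\mathbb E_\pi\langle h,v\rangle_\rho^2\le4M^2\|v\|_\rho^2/d$ for all $v$;*
3. *all $h$ vanish outside a set $X_0$ of measure at most $p$, and $X_0$ splits into $N$ cells on each of which every $h$ oscillates by at most $1/m$;*
4. *$d\to\infty$ and $mp\log(3N)/d\to0$.*

*Then $\liminf\delta(\mathcal G_m,\mathcal E_m)\ge1-C/M$ along the sequence, where $C$ depends only on $\eta$.*

**Proof.** Put $S_h=\sum_iy_ih(x_i)$. Form $\bar S_h$ by moving each $x_i\in X_0$ to a fixed point of its cell, so that $|S_h-\bar S_h|\le1$. Define the list
$$\mathcal L=\{h\in\operatorname{supp}\pi:\ \bar S_h>M^2/2\}.$$

Let the target be $f_0+h$ with $h\sim\pi$. Given $h$, the sum $S_{h'}$ has mean $m\langle h,h'\rangle_\rho$ and variance at most $CM^2$. By Chebyshev's inequality, $h\in\mathcal L$ with probability at least $1-C/M^2$.

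For an independent $h'\sim\pi$, conditions 1 and 2 give
$$\mathbb P\big(m\langle h,h'\rangle_\rho>M^2/4\big)\le256/d.$$
Chebyshev's inequality then yields $\mathbb E\,\pi(\mathcal L)\le C/M^2+256/d$.

Replace $\mathcal L$ by the empty list if $\pi(\mathcal L)>1/M$, or if more than $Mmp$ inputs fall in $X_0$. By Markov's inequality, the resulting list contains $h$ with probability at least $1-C/M-o(1)$. Its nonempty values form a catalogue of at most $(3N)^{Mmp}$ lists, each of prior mass at most $1/M$.

Now consider any rule that selects a list from this catalogue using $\mathcal G_m$. Since $\Phi'(f_0)=1$, replacing $\Phi(f_0+h)$ by $\Phi(f_0)+h$ changes its success probability by at most $C\sqrt m\,\mathbb E_\pi\|h\|_4^2=o(1)$. After this replacement, the success probability is at most
$$\mathbb E\max_{\mathcal L}\int_{\mathcal L}\Lambda_h\,d\pi(h),\qquad \Lambda_h=\exp\Big(\sqrt m\,W(h)-\frac m2\|h\|_\rho^2\Big).\tag{5}$$

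Fix $T>0$. We have $\mathbb E(\Lambda_h-T)_+\le\mathbb E\Lambda_h^2/T\le e^{4M^2}/T$. The variable
$$F_{\mathcal L}=\int_{\mathcal L}\min(\Lambda_h,T)\,d\pi(h)$$
has mean at most $1/M$. Shifting $W$ by $v$ changes it by at most
$$T\sqrt m\,\mathbb E_\pi|\langle h,v\rangle_\rho|\le2TM\|v\|_\rho/\sqrt d.$$
By Gaussian concentration and the maximal inequality for sub-Gaussian variables, (5) is at most
$$\frac1M+\frac{e^{4M^2}}T+2TM\sqrt{\frac{2Mmp\log(3N)}d}.$$
Let $m\to\infty$ and then $T\to\infty$. The success probability is at most $1/M+o(1)$, uniformly over rules.

Any randomization from $\mathcal G_m$ to samples, followed by the construction of $\mathcal L$, is such a rule. Its worst total variation error is at least the difference of the two success probabilities. ∎

### 6.2. *Solid Classes*

We show that a solid class either contains this obstruction or determines a suitable kernel. Constants may now depend on $\Theta$ and the basis.

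**Proof of the Main Theorem (2).** *Trigonometric basis.* Solidity and the Range Assumption give $\sum_j|\theta_j||e_j(x)|\le C$ almost everywhere. Integrating yields $\sum_j|\theta_j|\le C$ on $\Theta$.

Let $t$ range over the integer powers of two, and $k$ over $1,2,4,\dots$. For each pair, choose a maximal family of disjoint $k$-element sets $J\subset\mathbb N$ with $t\mathbf 1_J\in\Theta$. Let $U_{t,k}$ be its union. These sets have three properties:

- $U_{t,k}$ is empty unless $kt\le C$;
- its elements are at most $(C/t)^{1/\nu}$;
- every $\theta\in\Theta$ has fewer than $k$ coordinates outside $U_{t,k}$ with $|\theta_j|\ge t$.

The last follows from maximality and solidity.

Choose $\varepsilon>0$ with $r^*(\Theta)<1/(2+4\varepsilon)$. We claim that infinitely many pairs satisfy
$$|U_{t,k}|>k^{-1}t^{-2-\varepsilon}.\tag{6}$$
Suppose not, and put
$$\mu_j=\sum_{t,k}kt^{2+2\varepsilon}\,\mathbf 1_{U_{t,k}}(j).$$
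Then $\sum_j\mu_j\le C\sum_{kt\le C}t^\varepsilon<\infty$. So $K=1+\sum_j\mu_je_j\otimes e_j$ is a kernel, up to normalization.

Take $\theta\in\Theta$. Each $j$ with $t\le|\theta_j|<2t$ belongs to $U_{t,1}$. Assign it to the largest $k$ with $j\in U_{t,k}$. Fewer than $2k$ indices are assigned to $(t,k)$, because they lie outside $U_{t,2k}$. For $r<1/(2+4\varepsilon)$, the bound $kt^2\le Ct$ therefore gives
$$\sum_{j:\,\theta_j\ne0}\frac{\theta_j^2}{\mu_j^{2r}}\le8\sum_{kt\le C}(kt^2)^{1-2r}t^{-4r\varepsilon}\le C\sum_{kt\le C}t^{1-2r-4r\varepsilon}<\infty,$$
uniformly in $\theta$. Thus $r^*(\Theta)\ge1/(2+4\varepsilon)$. This contradiction proves the claim.

Along the pairs satisfying (6), we have $t\to0$. Draw $J$ uniformly from the corresponding family, and put $h=t\sum_{j\in J}\pm e_j$ with independent random signs. Then $\|h\|_\rho^2=kt^2\to0$. For fixed $M$, take
$$m=\lceil M^2/(kt^2)\rceil,\qquad d=|U_{t,k}|,\qquad p=1.$$
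Khintchine's inequality gives $\mathbb E\|h\|_4^4\le12(kt^2)^2$, so condition 1 of Proposition 6.1 holds. Condition 2 follows from $\mathbb E\langle h,v\rangle_\rho^2\le kt^2\|v\|_\rho^2/d$.

Both $m$ and the Lipschitz constant of $h$ are bounded by polynomials in $1/t$. Hence condition 3 holds with $\log N=O(\log(1/t))$. By (6), $m/d\le2M^2t^\varepsilon$, which gives condition 4. Proposition 6.1 applies for every $M$, and the assertion follows.

*Wavelet basis.* Write the wavelets as $\psi_{lk}$, with $O(2^{lD})$ of them at level $l$. They have height $O(2^{lD/2})$, supports of measure $O(2^{-lD})$, and bounded overlap within each level. So
$$K=1+\sum_{l,k}2^{-lD}(l+1)^{-2}\psi_{lk}\otimes\psi_{lk}$$
is a kernel, up to normalization. Put $t_{lk}=2^{lD/2}|\theta_{lk}|$. These numbers are bounded, by the Range Assumption.

If $\sup_\Theta\sum_kt_{lk}^2=O(2^{\varepsilon l})$ for every $\varepsilon>0$, this kernel would give $r^*(\Theta)\ge\frac12$. So for some $\varepsilon>0$ and infinitely many $l$, there is $\theta\in\Theta$ with $\sum_kt_{lk}^2\ge2^{\varepsilon l}$.

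Discard the terms with $t_{lk}<2^{-lD}$ and group the others dyadically. We obtain $t\in[2^{-lD},C]$ and $d$ indices with $t_{lk}\ge t$, where $dt^2\ge c2^{\varepsilon l}/l$. Summing over these indices with random signs, put
$$h=\frac tl\,2^{-lD/2}\sum_k\pm\psi_{lk},\qquad m=\lceil M^2/\|h\|_\rho^2\rceil.$$
Since $\|h\|_\infty\le C/l$, condition 1 holds, and the random signs give condition 2. Condition 3 holds with $p=Cd2^{-lD}$ and $\log N=O(l)$. Finally, $d\to\infty$ and
$$\frac{mp}{d}\le\frac{CM^2l^2}{dt^2}\le CM^2l^32^{-\varepsilon l}.$$
Proposition 6.1 again applies for every $M$. ∎

**Proof of Theorem 2.1.** If $s>\frac12$, choose $r\in(\frac12,s)$. Apply part (1) of the Main Theorem to a multiple of the kernel $1+\sum_jj^{-s/r}e_j\otimes e_j$.

If $s<\frac12$, fix $M$ and put $d=\lfloor\frac12(c\sqrt m/M)^{1/s}\rfloor$. Take $h=cj^{-s}e_j$ with $j$ uniform on $\{d+1,\dots,2d\}$. Conditions 1–3 of Proposition 6.1 hold with $p=1$ and $\log N=O(\log m)$. Condition 4 holds because $d$ has order $m^{1/(2s)}$. Let $M\to\infty$. ∎

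### 6.3. *Optimality of the Exponent*

**Proof of Theorem 2.3.** Put $d=\lfloor(R^2m/2)^{1/(2r+1)}\rfloor$ and $n=m/d$. For large $m$ we have $d\le n$. Let $\rho$ be uniform on $X=\{1,\dots,d\}$, and let $K(x,x')=\mathbf 1_{x=x'}$. Then $L_K=I/d$, and we take
$$\Theta=\{f:\ \|f\|_\rho\le Rd^{-r},\ |f|\le1-\eta\}.$$

Draw $u\sim N(0,I_d)$ and put $f(j)=\sin(u_j/\sqrt n)$. Except with probability at most $e^{-cd}+2de^{-cn}$, we have $f\in\Theta$, and $\mathcal G_m$ amounts to observing $Y\sim N(u,I_d)$. We extend both experiments to all $u$ by these formulas, at a cost that is $o(m^{-\alpha})$.

Let $I_j$ be the number of examples at $j$, and $S_j$ the sum of their labels. For a constant $A$, define
$$J=\{j:\ n+A\sqrt n\le I_j\le2n\},\qquad \hat u_j=\frac{\sqrt n\,S_j}{n+I_j}.$$
Call $j\in J$ a *hit* if $|u_j-\hat u_j|\le1$. Put $p_0=\mathbb P(|N(0,\frac12)|\le1)$.

Suppose first that the sample is simulated from $Y$. Given $Y$ and the simulated sample, the $u_j$ are independent $N(Y_j/2,\frac12)$. So the hits are independent, each with probability at most $p_0$.

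For a true sample, condition on the inputs. The hits are again independent. Let $j\in J$. By the Berry–Esseen theorem and Taylor's formula, the law of $S_j$ given $u_j$ is within $C(1+|u_j|^3)/\sqrt n$ of $N(u_jI_j/\sqrt n,\,I_j)$ in Kolmogorov distance. Under that Gaussian law, $u_j-\hat u_j$ would be $N(0,n/(n+I_j))$. So for large $n$ the probability of a hit is at least
$$p_0+(cA-C)/\sqrt n,$$
with absolute constants $c,C$. Fix $A$ so that $cA-C\ge1$.

Put $b(k,p)=\mathbb P(\mathrm{Bin}(k,p)>p_0k)$ and
$$\Psi=\mathbf 1\{\text{number of hits}>p_0|J|\}-b(|J|,p_0).$$
For simulated samples, $\mathbb E\Psi\le0$. For $1\le k\le n$ and $p\in[p_0,p_0+n^{-1/2}]$, Stirling's formula gives
$$\partial_pb(k,p)=k\,\mathbb P\big(\mathrm{Bin}(k-1,p)=\lfloor p_0k\rfloor\big)\ge c\sqrt k.$$
For true samples, $\mathbb E|J|\ge cd$ by the central limit theorem. Hence
$$\mathbb E\Psi\ge c\,\mathbb E\sqrt{|J|/n}\ge\frac{c\,\mathbb E|J|}{\sqrt{dn}}\ge\frac{cd}{\sqrt m}\ge cm^{-\alpha}.$$
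Since $|\Psi|\le1$, the theorem follows. ∎

## 7. Conclusion and Open Problems

Under a source condition of order $r>\frac12$, classification and density estimation are asymptotically Gaussian for every bounded kernel and every input measure. On solid classes, a kernel index below $\frac12$ makes the Le Cam distance as large as possible along a subsequence.

The results leave four questions open.

- They do not decide the boundary case $r^*(\Theta)=\frac12$.
- For classes that are not solid, Proposition 6.1 gives an obstruction but no complete criterion.
- The upper and lower rates differ by the factor $\log^5m$.
- The randomizations use $\rho$ and come from a minimax argument. We do not know whether they can be computed efficiently, with unlabeled examples in place of $\rho$.
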